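# A Short Proof of the Oracle Inequality for the Adaptive Forward-Backward Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive forward-backward greedy algorithm (FoBa) builds a sparse least squares fit by inserting and deleting features. The main theorem of T. Zhang (2011) compares its prediction error with that of an arbitrary sparse vector in two situations:**

- **at termination, if the algorithm stops with few features;**
- **along the path, if it does not.**

**We give a short, self-contained proof of this theorem, with the same hypotheses and better constants. The key observation is that after a forward step of gain $\delta$, every residual correlation is at most $2\sqrt{\delta}$. Both situations then follow from one inequality, which is checked one coordinate at a time. The same lemmas give Zhang's termination theorem and a corrected form of his feature selection theorem.**

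***Index Terms*—Feature selection, greedy algorithms, least squares, oracle inequalities, sparse eigenvalues.**

## I. Introduction

Let $X=[\mathbf f_1,\ldots,\mathbf f_d]$ be a fixed $n\times d$ matrix of features, and let $\mathbf y\in R^n$ be a random response. We want a sparse vector $\beta$ such that $X\beta$ is close to $\mathbf E\mathbf y$. The dimension $d$ may far exceed $n$, and $\mathbf E\mathbf y$ need not have a sparse representation. Greedy methods look for such a vector by changing the support one feature at a time, guided by the loss

$$Q(\beta)=\frac1n\|\mathbf y-X\beta\|_2^2 .$$

The FoBa algorithm of Zhang [1] is one such method. Its theory has developed as follows.

- Zhang [1, Theorem 3.1] proved an oracle inequality with leading constant one. It assumes only a lower bound on the sparse eigenvalues of the normalized design, and it pays a factor $\ln d$ only for the small coefficients of the competing vector.
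- Jalali, Johnson, and Ravikumar [2] gave a simpler analysis of support recovery, valid for general losses. It assumes an exactly sparse target and an upper eigenvalue bound. Its stopping threshold is larger by a factor of the order of the sparsity.
- Liu, Fujimaki, and Ye [3] removed that factor, and Qian et al. [4] treated groups of features. Their conditions also involve an upper sparse eigenvalue, and their thresholds must dominate the squared gradient entries at the competing vector.

The main theorems of [2]–[4] do not contain Theorem 3.1 of [1], and we know of no proof of it at full strength other than the original. That proof rests on ten auxiliary statements. Ours uses three short lemmas, all proved here.

We use the following notation.

*Definition 1:* For $\mathbf u,\mathbf v\in R^n$, put $\langle \mathbf u,\mathbf v\rangle_n=\mathbf u^\top\mathbf v/n$ and $\|\mathbf u\|_n^2=\langle\mathbf u,\mathbf u\rangle_n$. For $F\subset\{1,\ldots,d\}$, let $P_F$ be the orthogonal projection onto the span of $\{\mathbf f_j:j\in F\}$, and let $\hat\beta(F)$ be any minimizer of $Q$ among vectors supported in $F$. The *residual correlations* of $\beta$ are

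$$g_j(\beta)=\langle\mathbf f_j,\mathbf y-X\beta\rangle_n .$$

We write $\xi=\mathbf y-\mathbf E\mathbf y$ for the noise, $\mathbf e_j$ for the $j$th coordinate vector, and $F-F'$ for set difference.

## II. Adaptive Forward-Backward Greedy Algorithm

Fig. 1 gives the procedure. The backward factor is $1/2$, as in the proofs of [1], and ties are broken arbitrarily.

```
Input: X, y, and ε > 0
k = 0,  F(0) = ∅,  β(0) = 0
repeat
    // forward step
    choose i minimizing  min_α Q(β(k) + α e_i)
    F(k+1) = F(k) ∪ {i},   β(k+1) = β̂(F(k+1))
    δ(k+1) = Q(β(k)) − Q(β(k+1))
    if δ(k+1) ≤ ε, stop and output F(k), β(k)
    k = k + 1
    // backward steps
    repeat
        choose j in F(k) minimizing  Q(β(k) − β(k)_j e_j)
        if Q(β(k) − β(k)_j e_j) − Q(β(k)) > δ(k)/2, leave this loop
        F(k−1) = F(k) − {j},   β(k−1) = β̂(F(k−1)),   k = k − 1
```

Fig. 1. The FoBa algorithm of [1].

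We call $\delta^{(k+1)}$ the *gain* of the forward step. An *iterate* is the value of $\beta^{(k)}$ at the start of a forward step, and its *size* is $k=|F^{(k)}|$. The output is the last iterate.

The procedure terminates for the reason given in [1]. The nonnegative quantity $Q(\beta^{(k)})+\frac12\sum_{l=1}^k\delta^{(l)}$ drops by more than $\epsilon/2$ at every accepted forward step, and no deletion increases it. This quantity equals $Q(0)$ whenever $k=0$, so $k$ never returns to zero.

## III. Oracle Inequalities and Feature Selection

The setting is that of [1].

*Definition 3.1:* The smallest sparse eigenvalue of order $s\ge1$ is

$$\rho(s)=\inf\left\{\|X\beta\|_n^2/\|\beta\|_2^2:\ 1\le|\mathrm{supp}(\beta)|\le s\right\}.$$

*Assumption 3.1:* Every feature has $\|\mathbf f_j\|_n=1$. The noise coordinates $\xi_i$ are independent, and for some $\sigma\ge0$ they satisfy $\mathbf Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

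This assumption is in force throughout. We fix $\eta\in(0,1)$, a positive integer $s\le d$, and a nonrandom $\bar\beta\in R^d$ whose support $\bar F$ has size $\bar k$. We abbreviate $\rho=\rho(s)$. The normalization gives $\rho\le1$, and the hypotheses of each theorem below force $\rho>0$. The number of small coefficients of $\bar\beta$ at level $\delta$ is

$$\Delta k(\delta,s)=\left|\{j\in\bar F:\bar\beta_j^2<32\,\delta\rho^{-2}\}\right|,$$

and the excess prediction error of $\beta$ is

$$\mathcal E(\beta)=\|X\beta-\mathbf E\mathbf y\|_2^2-\|X\bar\beta-\mathbf E\mathbf y\|_2^2 .$$

The main theorem is the following.

**Theorem 3.1:** Suppose that $32(\bar k+1)\le(0.8s-2\bar k)\rho^2$, and run FoBa with

$$n\epsilon\ge108\,\rho^{-1}\sigma^2\ln(16d).\tag{1}$$

With probability larger than $1-\eta$, both of the following hold.

(a) If the output has size $k\le s-\bar k$, then

$$\mathcal E(\beta^{(k)})\le7.4\,\sigma^2\bar k+10.7\,\sigma^2\ln(e/\eta)+\tfrac{16}{3}\,n\epsilon\rho^{-1}\Delta k(\epsilon,s).\tag{2}$$

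(b) If the output has size at least $s-\bar k$, then for every integer $k_0\in[0.8s-\bar k,\,s-\bar k]$, the first iterate $\beta$ of size $k_0$ satisfies

$$\mathcal E(\beta)\le-2.5\,\rho^{-1}n\bar k\epsilon+10.7\,\sigma^2\ln(e/\eta).\tag{3}$$

Theorem 3.1 of [1] is this statement with the right-hand sides

$$74\sigma^2\bar k+27\sigma^2\ln(2e/\eta)+18n\epsilon\rho^{-1}\Delta k(\epsilon,s)\quad\text{and}\quad-0.7n\bar k\epsilon+10.8\sigma^2\ln(2e/\eta).$$

It follows from (2) and (3) term by term.

The two companion theorems of [1] need no further lemmas. The first says that FoBa stops early when $X\bar\beta$ approximates $\mathbf E\mathbf y$ well. It has the hypotheses of [1, Theorem 3.2], where the probability is $1-2\eta$.

**Theorem 3.2:** Suppose that $8(\bar k+1)\le(s-2\bar k)\rho^2$ and

$$n\epsilon>\frac{2\rho}{\bar k+1}\|X\bar\beta-\mathbf E\mathbf y\|_2^2+5.4\sigma^2\left[\frac{8\ln(16d)}{\rho}+\frac{\rho\ln(2e/\eta)}{\bar k+1}\right].\tag{4}$$

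With probability larger than $1-\eta$, the output has size $k<s-\bar k$ and, provided (1) holds, satisfies (2).

The second concerns the selected features when the target is exactly sparse.

**Theorem 3.3:** Suppose that $\mathbf E\mathbf y=X\bar\beta$, that $8(\bar k+1)\le(s-2\bar k)\rho^2$, and that

$$n\epsilon>5.4\sigma^2\rho^{-1}\left[8\ln(16d)+2\ln(2e/\eta)\right].\tag{5}$$

With probability larger than $1-2\eta$, the output has size $k<s-\bar k$ and

$$\rho^2\,|F^{(k)}-\bar F|/16\le|\bar F-F^{(k)}|\le2\,\Delta k(\epsilon,s).$$

Condition (5) is stronger than the one printed in [1, Theorem 3.3], which has $2\rho^2\ln(2e/\eta)$ inside the bracket. That version is false. Take $n=d=s=800$, $\bar\beta=0$, $\mathbf y\sim N(0,I)$, and $X^\top X/n=0.1I+0.9\,\mathbf 1\mathbf 1^\top$, so that $\sigma=1$ and $\rho=0.1$. The printed condition allows $n\epsilon=C+1.08\ln(1/\eta)$ for a constant $C$, and the printed conclusion says that the output is empty with probability larger than $1-3\eta$. However, the output is nonempty whenever $g_1(0)^2>\epsilon$, because the first forward step is then accepted. Since $\sqrt n\,g_1(0)$ is standard normal, this event has probability $\eta^{0.54+o(1)}$ as $\eta\to0$, which eventually exceeds $3\eta$. The correction does not affect Theorems 3.1 and 3.2.

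The three theorems are proved in Appendix A.

## IV. The New Proof Versus Earlier Proofs

The original proof bounds $Q(\beta)-Q(\bar\beta)$ for an iterate $\beta$ with support $F$, and then transfers the bound to the prediction error. To do this it introduces a third vector, the least squares fit on $F\cup\bar F$, and compares the pairwise distances of the three. It makes the comparison once along the path [1, Lemma B.3] and again at termination, where two cases arise [1, Lemma B.4]. Both comparisons depend on a progress bound for forward steps [1, Lemma B.1]. The noise is handled by covering the sphere, and each half of the theorem has its own final calculation.

The present proof has no third vector, no progress bound, no dichotomy at termination, and no covering argument. Two observations replace them.

- A forward step of gain $\delta$ starts with all residual correlations at most $\sqrt\delta$ and moves the residual by exactly $\sqrt\delta$. It therefore ends with all correlations at most $2\sqrt\delta$. So the first iterate of each size satisfies the same conditions as the output, with $\delta$ in place of $\epsilon$.
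- When the excess error is expanded around $\beta$, it contains the term $-\|X(\beta-\bar\beta)\|_2^2$. One use of the sparse eigenvalue then reduces the deterministic part of the bound to a sum of quadratics in one variable.

Several ingredients are borrowed. From [1] we take the lower bound on the coefficients that survive the backward loop, the fact that no deletion immediately precedes a first visit to a size, the weights $d^{-|D|}$ on subsets $D$, and the counting of small coefficients. Arguing directly from the two stopping tests is the approach of [2]. Conditions like those in Definition B.1 describe coordinatewise minima of $L_0$ problems [5], [6]. Expanding around the estimator is the standard route to leading constant one for norm-penalized methods [7], [8]. The Gaussian averaging in Lemma C.1 is a known device, used for this purpose by Hsu, Kakade, and Zhang [9].

## V. Discussion

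The algorithm enters the proof only through Lemma B.1. Inequality (8) below therefore applies to any procedure that returns a sufficiently sparse least squares fit with large coefficients and small residual correlations. It also shows why the theorem has two halves. Each selected feature outside $\bar F$ lowers the bound by $n\rho\delta/4$, and each small coefficient of $\bar\beta$ raises it by $16n\delta/(3\rho)$. Part (a) discards the first effect. Part (b) applies once enough features have been selected for the first effect to dominate.

## Appendix A: Proofs of Theorems

Lemma B.1 shows that the relevant iterates are *balanced* (Definition B.1). Lemma B.2 compares a balanced vector with a sparse competitor, and Lemma C.1 bounds the noise.

For a vector $\beta$ with support $F$, we write

$$m=|F-\bar F|,\qquad\mathbf h=X(\beta-\bar\beta),\qquad\mathbf r=\mathbf y-X\beta .$$

Apply Lemma C.1 with $\Pi_D=P_{D\cup\bar F}$ and $q=\bar k$, and take $D=F-\bar F$. With probability larger than $1-\eta$, every $F$ satisfies

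$$\|P_{F\cup\bar F}\,\xi\|_2^2\le\tfrac83\sigma^2\left[\bar k\ln2+m\ln(2d)+\ln(e/\eta)\right].\tag{6}$$

We work on this event.

### A. Proof of Theorem 3.1

Let $\beta$ be any $\delta$-balanced vector with $\delta\ge\epsilon$ and $|F|\le s-\bar k$. Since $X\beta-\mathbf E\mathbf y=\xi-\mathbf r$ and $X\bar\beta-\mathbf E\mathbf y=\xi-\mathbf r-\mathbf h$,

$$\begin{aligned}
\mathcal E(\beta)/n&=2\langle\xi,\mathbf h\rangle_n-\|\mathbf h\|_n^2-2\langle\mathbf r,\mathbf h\rangle_n\\
&\le4\|P_{F\cup\bar F}\,\xi\|_n^2-\left[\tfrac34\|\mathbf h\|_n^2+2\langle\mathbf r,\mathbf h\rangle_n\right]\\
&\le4\|P_{F\cup\bar F}\,\xi\|_n^2-\tfrac38\rho\delta m+\frac\delta\rho\sum_{j\in\bar F-F}\left(4t_j-\tfrac34t_j^2\right),
\end{aligned}\tag{7}$$

where $t_j=\rho|\bar\beta_j|/\sqrt\delta$. The first inequality uses $\mathbf h=P_{F\cup\bar F}\mathbf h$ and $2ab\le4a^2+b^2/4$. The second is Lemma B.2 with $c=2$.

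Each summand is at most $16/3$, and is negative when $t_j^2\ge32$. Hence the sum is at most $\frac{16}3\Delta k(\delta,s)$. By (1), $\frac{32}3\sigma^2\ln(2d)\le\frac18n\rho\delta$. Inserting (6) in (7), and using $\frac{32}3\ln2<7.4$, we obtain

$$\mathcal E(\beta)\le7.4\sigma^2\bar k+10.7\sigma^2\ln(e/\eta)+\frac{n\delta}{\rho}\left[\frac{16}3\Delta k(\delta,s)-\frac{\rho^2m}{4}\right].\tag{8}$$

(a) The output is $\epsilon$-balanced by Lemma B.1. Take $\delta=\epsilon$ in (8) and drop the negative term to get (2).

(b) By Lemma B.1, the first iterate of size $k_0$ exists and is $\delta$-balanced for some $\delta>\epsilon$. It has $m\ge k_0-\bar k\ge0.8s-2\bar k$, so $\rho^2m\ge32\bar k$. Since $\Delta k(\delta,s)\le\bar k$, the bracket in (8) is at most $-\frac83\bar k$, and the last term is at most $-\frac83n\bar k\epsilon/\rho$. Finally, (1) gives $7.4\sigma^2\le\frac16n\epsilon/\rho$, and (3) follows. ∎

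### B. Proof of Theorem 3.2

Let $\beta$ be $\delta$-balanced with $|F|\le s-\bar k$. Since $\mathbf h+\mathbf r=\mathbf y-X\bar\beta$,

$$\|\mathbf h\|_n^2+\langle\mathbf r,\mathbf h\rangle_n=\langle\mathbf y-X\bar\beta,\mathbf h\rangle_n\le\|P_{F\cup\bar F}(\mathbf y-X\bar\beta)\|_n^2+\tfrac14\|\mathbf h\|_n^2 .$$

Lemma B.2 with $c=1$ therefore gives

$$\tfrac38\rho\delta m\le\|P_{F\cup\bar F}(\mathbf y-X\bar\beta)\|_n^2+\frac\delta\rho\sum_{j\in\bar F-F}\left(2t_j-\tfrac34t_j^2\right).\tag{9}$$

Suppose that the output has size at least $s-\bar k$, and let $\beta$ be the first iterate of size $s-\bar k$. By Lemma B.1 it is $\delta$-balanced with $\delta>\epsilon$. It has $m\ge s-2\bar k\ge8(\bar k+1)/\rho^2$. Each summand in (9) is at most $4/3$, so the last term is at most $\frac43\bar k\delta/\rho\le\frac16\rho\delta m$. Thus

$$\begin{aligned}
\tfrac5{24}n\rho\epsilon m&\le\|P_{F\cup\bar F}(\mathbf y-X\bar\beta)\|_2^2\\
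&\le2\|X\bar\beta-\mathbf E\mathbf y\|_2^2+\tfrac{16}3\sigma^2\left[m\ln(4d)+\ln(e/\eta)\right]\\
&<\tfrac18n\rho\epsilon m .
\end{aligned}$$

The second inequality uses $\|\mathbf u+\mathbf v\|_2^2\le2\|\mathbf u\|_2^2+2\|\mathbf v\|_2^2$, then (6) and $\bar k\le m$. The third follows on multiplying (4) by $\rho m/8$ and using $\rho^2m\ge8(\bar k+1)$. This is a contradiction, so the output has size less than $s-\bar k$.

The proof of (2) used only (1), (6), $\rho>0$, and $k\le s-\bar k$, so it applies here too. ∎

### C. Proof of Theorem 3.3

Condition (5) implies (4). Hence the output $\beta$ has size less than $s-\bar k$, and (9) holds with $\delta=\epsilon$.

Inequality (9) is deterministic and holds with any vector supported in $\bar F$ in place of $\bar\beta$. Apply it to $\tilde\beta=\bar\beta+\mathbf w$, where $\mathbf w$ is supported in $F\cap\bar F$ and $X\mathbf w=P_{F\cap\bar F}\,\xi$. This leaves $t_j$ unchanged for $j\in\bar F-F$. If $D$ is the symmetric difference of $F$ and $\bar F$, then

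$$P_{F\cup\bar F}(\mathbf y-X\tilde\beta)=\Pi_D\,\xi,\qquad\text{where }\ \Pi_D=P_{\bar F\cup D}-P_{\bar F-D}.$$

For every set $D$, this $\Pi_D$ is an orthogonal projection of rank at most $|D|$. Apply Lemma C.1 to this family with $q=0$. Outside a further event of probability less than $\eta$, condition (5) gives, for all nonempty $D$,

$$\|\Pi_D\xi\|_2^2\le\tfrac83\sigma^2|D|\left[\ln(2d)+\ln(e/\eta)\right]\le\tfrac14n\rho\epsilon|D| .$$

For empty $D$ both sides vanish.

Put $b=|\bar F-F|$, so that $|D|=m+b$. Substitute the last bound in (9), multiply by $\rho/\epsilon$, and use $\rho\le1$:

$$\tfrac18\rho^2m\le\sum_{j\in\bar F-F}\left(\tfrac14+2t_j-\tfrac34t_j^2\right).$$

Each summand is at most $2$, and is at most $-2$ when $t_j^2\ge32$. Let $b_0$ count the indices in the sum with $t_j^2<32$. Then $0\le\rho^2m/16\le2b_0-b$. Both claims follow, because $b_0\le b$ and $b_0\le\Delta k(\epsilon,s)$. ∎

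## Appendix B: Properties of FoBa

*Definition B.1:* Let $\delta>0$. A vector $\beta$ is *$\delta$-balanced* if

$$g_j(\beta)=0\ \text{ and }\ \beta_j^2\ge\delta/2\quad\text{for }j\in\mathrm{supp}(\beta),\qquad|g_j(\beta)|\le2\sqrt\delta\quad\text{for all }j .$$

The first lemma contains everything that the proofs use about the algorithm.

**Lemma B.1:** Every iterate $\beta^{(k)}$ has support $F^{(k)}$, and the output is $\epsilon$-balanced. If the output has size at least $k_0\ge1$, then there is an iterate of size $k_0$, and the first one is $\delta$-balanced for some $\delta>\epsilon$.

*Proof:* Since $\|\mathbf f_j\|_n=1$,

$$Q(\beta+\alpha\mathbf e_j)=Q(\beta)-2\alpha g_j(\beta)+\alpha^2.\tag{10}$$

An iterate $\beta=\beta^{(k)}$ is a least squares fit on $F^{(k)}$, so $g_j(\beta)=0$ for $j\in F^{(k)}$. By (10), setting such a coordinate to zero raises $Q$ by $\beta_j^2$. The exit test of the backward loop thus gives $\beta_j^2>\delta^{(k)}/2>\epsilon/2$ on $F^{(k)}$.

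Also by (10), the best move along $\mathbf e_j$ lowers $Q$ by $g_j(\beta)^2$. Refitting can only lower it further, so the forward step from $\beta$ has gain at least $\max_jg_j(\beta)^2$. At the output this gain is at most $\epsilon$, so the output is $\epsilon$-balanced.

Sizes start at zero and grow by at most one between consecutive iterates. Hence the first iterate $\beta$ of size at least $k_0$ has size exactly $k_0$, and it arises from the previous iterate $\beta'$ by a forward step followed by no deletion. That step has gain $\delta=\delta^{(k_0)}>\epsilon$. The residual of $\beta$ is orthogonal to $X(\beta-\beta')$, so $\|X(\beta-\beta')\|_n^2=Q(\beta')-Q(\beta)=\delta$. By the Cauchy–Schwarz inequality,

$$|g_j(\beta)|\le|g_j(\beta')|+\|X(\beta-\beta')\|_n\le2\sqrt\delta .$$

Thus $\beta$ is $\delta$-balanced. ∎

The second lemma is the only step that uses the sparse eigenvalue bound.

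**Lemma B.2:** Let $\beta$ be $\delta$-balanced with support $F$, and let $\bar\beta$ be any vector supported in $\bar F$. Suppose that $|F\cup\bar F|\le s$ and $\rho>0$. Put $\mathbf h=X(\beta-\bar\beta)$, $\mathbf r=\mathbf y-X\beta$, and $t_j=\rho|\bar\beta_j|/\sqrt\delta$. Then for every $c>0$,

$$\tfrac34\|\mathbf h\|_n^2+c\langle\mathbf r,\mathbf h\rangle_n\ge\tfrac38\rho\delta|F-\bar F|-\frac\delta\rho\sum_{j\in\bar F-F}\left(2ct_j-\tfrac34t_j^2\right).$$

*Proof:* Let $u=\beta-\bar\beta$. By Definition 3.1, the left side is at least

$$\sum_{j\in F\cup\bar F}\left[\tfrac34\rho u_j^2+c\,g_j(\beta)u_j\right].$$

For $j\in F$ we have $g_j(\beta)=0$, so the term is nonnegative. If moreover $j\notin\bar F$, then $u_j=\beta_j$ and the term is at least $\frac38\rho\delta$. For $j\in\bar F-F$ we have $u_j=-\bar\beta_j$, so the term is at least

$$\tfrac34\rho\bar\beta_j^2-2c\sqrt\delta\,|\bar\beta_j|=-\frac\delta\rho\left(2ct_j-\tfrac34t_j^2\right).$$

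Summing over $j$ proves the lemma. ∎

## Appendix C: Properties of Sub-Gaussian Noise

One application of Markov's inequality controls all the required projections of the noise.

**Lemma C.1:** Let $q\ge0$. For each $D\subset\{1,\ldots,d\}$, let $\Pi_D$ be a nonrandom orthogonal projection of $R^n$ of rank at most $q+|D|$. With probability larger than $1-\eta$, every $D$ satisfies

$$\|\Pi_D\,\xi\|_2^2\le\tfrac83\sigma^2\left[q\ln2+|D|\ln(2d)+\ln(e/\eta)\right].$$

*Proof:* If $\sigma=0$, then $\xi=0$ almost surely. Otherwise rescale so that $\sigma=1$. By independence, $\mathbf Ee^{\mathbf v^\top\xi}\le e^{\|\mathbf v\|_2^2/2}$ for all $\mathbf v\in R^n$. Let $\mathbf z\sim N(0,I)$ be independent of $\xi$, and let $\Pi$ be an orthogonal projection of rank $p$. Integrating the middle expression below in the two possible orders gives

$$\mathbf Ee^{3\|\Pi\xi\|_2^2/8}=\mathbf Ee^{(\sqrt3/2)\,\mathbf z^\top\Pi\xi}\le\mathbf Ee^{3\|\Pi\mathbf z\|_2^2/8}.$$

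The right side equals $(1-3/4)^{-p/2}=2^p$, because $\|\Pi\mathbf z\|_2^2$ is chi-squared with $p$ degrees of freedom. Consequently,

$$\mathbf E\sum_D(2d)^{-|D|}e^{3\|\Pi_D\xi\|_2^2/8}\le2^q\sum_Dd^{-|D|}=2^q(1+1/d)^d<2^qe .$$

By Markov's inequality, with probability larger than $1-\eta$ the sum on the left is at most $2^qe/\eta$. Each of its terms then obeys the same bound, and taking logarithms proves the lemma. ∎

## References

[1] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4689–4708, 2011.

[2] A. Jalali, C. Johnson, and P. Ravikumar, "On learning discrete graphical models using greedy methods," in *Proc. NIPS*, 2011. arXiv:1107.3258.

[3] J. Liu, R. Fujimaki, and J. Ye, "Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint," in *Proc. ICML*, 2014. arXiv:1401.0086.

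[4] W. Qian, W. Li, Y. Sogawa, R. Fujimaki, X. Yang, and J. Liu, "An interactive greedy approach to group sparsity in high dimensions," *Technometrics*, vol. 61, 2019. arXiv:1707.02963.

[5] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: Optimality conditions and algorithms," *SIAM J. Optim.*, vol. 23, 2013. arXiv:1203.4580.

[6] H. Hazimeh and R. Mazumder, "Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms," *Oper. Res.*, vol. 68, 2020. arXiv:1803.01454.

[7] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, vol. 39, 2011. arXiv:1011.6256.

[8] A. Elsener and S. van de Geer, "Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators," *IEEE Trans. Inf. Theory*, vol. 65, 2019. arXiv:1802.09733.

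[9] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012. arXiv:1110.2842.
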